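# Balanced Least Squares: An Elementary Proof of the Tightness of the Semidefinite Relaxation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Balanced Least Squares (BLS) is the maximum likelihood (ML) estimator for a single-output linear model with Gaussian input and measurement noises. For a full column rank input matrix and known noise covariances, with positive measurement noise variance, Vía and Santamaría showed that a semidefinite relaxation of the ML problem is tight. They also showed that, with probability one, the estimate is a regularized least squares solution whose parameter maximizes a concave function. This note gives a short, self-contained proof of both results. The inequality $\log x\le x-1$, applied along lines through an ML estimate, expresses the optimality gap of the relaxation as a sum of two nonnegative terms. No rank reduction theorem, S-lemma, duality theorem or diagonalization of the problem is needed.**

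***Keywords*—Balanced Least Squares (BLS), Errors in Variables, Total Least Squares (TLS), Semidefinite Programming (SDP), Hidden Convexity.**

## I. INTRODUCTION: NOISY INPUTS AND MAXIMUM LIKELIHOOD

Suppose that a system with $m$ real inputs produces $N$ independent observations

$$y_i=(\mathbf x_i+\mathbf u_i)^T\mathbf h_0+n_i, \tag{1}$$

where the $\mathbf x_i$ are known and deterministic, and $\mathbf h_0\in\mathbb R^m$ is unknown. The noises $\mathbf u_i\sim\mathcal N(\mathbf 0,\mathbf{C_u})$ and $n_i\sim\mathcal N(0,\sigma^2)$ are independent, with known $\mathbf{C_u}\succeq\mathbf 0$ and $\sigma^2>0$. Stack the data in $\mathbf y\in\mathbb R^N$ and $\mathbf X\in\mathbb R^{N\times m}$, and set

$$r_y=\mathbf y^T\mathbf y/N,\qquad \mathbf r=\mathbf X^T\mathbf y/N,\qquad \mathbf{R_x}=\mathbf X^T\mathbf X/N .$$

As in [1], we assume $\mathbf{R_x}\succ\mathbf 0$. A candidate $\mathbf h$ has empirical and theoretical residual variances

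$$a(\mathbf h)=r_y-2\mathbf r^T\mathbf h+\mathbf h^T\mathbf{R_x}\mathbf h=\frac{\|\mathbf y-\mathbf X\mathbf h\|^2}{N},\qquad b(\mathbf h)=\sigma^2+\mathbf h^T\mathbf{C_u}\mathbf h .$$

Since $\mathbf y\sim\mathcal N(\mathbf X\mathbf h_0,b(\mathbf h_0)\mathbf I)$, the ML (or BLS) estimates are the solutions of the non-convex problem

$$\underset{\mathbf h}{\text{minimize}}\quad F(\mathbf h)=\frac{a(\mathbf h)}{b(\mathbf h)}+\log b(\mathbf h). \tag{2}$$

TLS omits the logarithm, and we denote its optimal value by $\lambda_{\rm TLS}=\inf_{\mathbf h}a(\mathbf h)/b(\mathbf h)$.

It is known that (2) can be solved globally, and the contribution of this note is the proof. The following remarks describe the earlier arguments and the ideas borrowed here.

*Remark 1:* Wiesel, Eldar and Beck [2] reduced ML estimation with a Gaussian model matrix to a unimodal line search, each step of which solves a trust region problem. General row covariances were treated in [3]. Wiesel, Eldar and Yeredor [4] showed that the estimator is a regularized or deregularized least squares (LS) solution.

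*Remark 2:* Vía and Santamaría [1] proved the theorem considered here, and later studied multiple outputs [5]. Their tightness proof invokes the theorem that a solvable linear SDP with two constraints has a solution of rank at most one (see [6]). A second argument identifies the estimate, using Slater's condition, the matrix dual problem and complementary slackness. More recently, Guo, Zhu, Jiang and Qu [7] treated white input noise and $\mathbf X$ of any rank. They obtain a convex problem through a singular value decomposition, a choice of signs and changes of variables, and then solve its Karush–Kuhn–Tucker system case by case.

*Remark 3:* Lemma 1 below has the form of the classical optimality conditions for trust region problems [8], [9]. We take from that theory the idea of comparing a minimizer with a second point on the same ellipsoid. Similar conditions are known for $p$-regularized quadratics [10], where sufficiency is proved by a tangent line inequality, and for double well potentials [11]. The quartic in (9) is such a potential. Here a single inequality leads from the likelihood to that quartic, and a single identity, (12), replaces both the rank theorem and the duality argument of [1]. None of the cited results is used in the proofs.

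## II. TIGHTNESS OF THE BLS RELAXATION

### A. The Convex Problem and the Main Result

Define

$$\mathbf R=\begin{bmatrix}r_y&-\mathbf r^T\\-\mathbf r&\mathbf{R_x}\end{bmatrix},\qquad \mathbf C=\begin{bmatrix}\sigma^2&\mathbf 0\\\mathbf 0&\mathbf{C_u}\end{bmatrix},\qquad \mathbf z=\begin{bmatrix}1\\\mathbf h\end{bmatrix},$$

so that $a(\mathbf h)=\mathbf z^T\mathbf R\mathbf z$ and $b(\mathbf h)=\mathbf z^T\mathbf C\mathbf z$. The relaxation of [1] is

$$\begin{aligned}\underset{\mathbf M\succeq\mathbf 0}{\text{minimize}}\quad&J(\mathbf M)=\operatorname{trace}(\mathbf{RM})-\log M_{1,1}\\ \text{subject to}\quad&\operatorname{trace}(\mathbf{CM})=1,\end{aligned} \tag{3}$$

where $M_{1,1}>0$ is understood. The map $\mathbf h\mapsto\mathbf M(\mathbf h)=\mathbf z\mathbf z^T/b(\mathbf h)$ is a bijection onto the feasible matrices of rank one, and $J(\mathbf M(\mathbf h))=F(\mathbf h)$.

The scalar problem of [1] is to maximize

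$$D(\mu)=\log s(\mu)-\mu,\qquad s(\mu)=r_y+\mu\sigma^2-\mathbf r^T(\mathbf{R_x}+\mu\mathbf{C_u})^{-1}\mathbf r, \tag{4}$$

over $\mathcal I=\{\mu:\mathbf{R_x}+\mu\mathbf{C_u}\succ\mathbf 0,\ s(\mu)>0\}$. The next statement contains Lemma 1 of [1], the solution derived in its Section II-B, and the comparison with TLS in its Remark 6.

***Theorem 1:*** Let $\sigma^2>0$, $\mathbf{C_u}\succeq\mathbf 0$ and $\mathbf{R_x}\succ\mathbf 0$.

**(a)** For every $\mathbf y$, problem (2) has a solution and the same optimal value as (3). The rank-one solutions of (3) are exactly the matrices $\mathbf M(\hat{\mathbf h})$ with $\hat{\mathbf h}$ a solution of (2).

**(b)** With probability one, both problems have unique solutions, and

$$\hat{\mathbf h}=(\mathbf{R_x}+\lambda\mathbf{C_u})^{-1}\mathbf r, \tag{5}$$

where $\lambda$ is the unique maximizer of the concave function $D$ on the interval $\mathcal I$. It satisfies $-\lambda_{\rm TLS}<\lambda\le1-\lambda_{\rm TLS}$.

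### B. Proof of the Main Result

We will repeatedly use

$$\phi(x)=x-1-\log x\ge0\qquad(x>0), \tag{6}$$

with equality only at $x=1$. Taking $x=1+a/b$ gives $F\ge\log(a+b)$, which tends to infinity with $\|\mathbf h\|$. Hence $F$ has a global minimizer $\hat{\mathbf h}$. Write $\hat a=a(\hat{\mathbf h})$ and $\hat b=b(\hat{\mathbf h})$, and define

$$\lambda=1-\hat a/\hat b,\qquad \mathbf A=\mathbf{R_x}+\lambda\mathbf{C_u},\qquad q(\mathbf h)=a(\mathbf h)+\lambda b(\mathbf h)-\hat b. \tag{7}$$

Then $q(\hat{\mathbf h})=0$ and $F(\hat{\mathbf h})=1-\lambda+\log\hat b$. This value of $\lambda$ appears in [1, eq. (24)] as a consequence of duality, whereas here it is only a definition.

***Lemma 1:*** We have $\mathbf A\hat{\mathbf h}=\mathbf r$, $\mathbf A\succeq\mathbf 0$, and

$$q(\mathbf h)=(\mathbf h-\hat{\mathbf h})^T\mathbf A(\mathbf h-\hat{\mathbf h})\quad\text{for all }\mathbf h. \tag{8}$$

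*Proof:* At every $\mathbf h$, the optimality of $\hat{\mathbf h}$ and (6) give

$$\begin{aligned}0\le b\,[F-F(\hat{\mathbf h})]&=a+(\lambda-1)b+b\log(b/\hat b)\\&\le a+(\lambda-2)b+b^2/\hat b\;=\;q+(b-\hat b)^2/\hat b.\end{aligned} \tag{9}$$

Fix $\mathbf v\in\mathbb R^m$ and take $\mathbf h=\hat{\mathbf h}+t\mathbf v$. Then $b-\hat b=t\,\ell(t)$ with $\ell(t)=\mathbf v^T\mathbf{C_u}(2\hat{\mathbf h}+t\mathbf v)$, so (9) reads

$$0\le 2t\,\mathbf v^T(\mathbf A\hat{\mathbf h}-\mathbf r)+t^2\left[\mathbf v^T\mathbf A\mathbf v+\ell(t)^2/\hat b\right]\quad\text{for all }t\in\mathbb R. \tag{10}$$

This polynomial has a minimum at $t=0$, so its linear coefficient vanishes. As $\mathbf v$ is arbitrary, $\mathbf A\hat{\mathbf h}=\mathbf r$. Thus the quadratic $q$ vanishes at $\hat{\mathbf h}$ together with its gradient, which gives (8).

The bracket in (10) is now nonnegative for $t\ne0$, and hence for all $t$ by continuity. The affine function $\ell$ has a zero, because if its slope $\mathbf v^T\mathbf{C_u}\mathbf v$ vanishes, then $\mathbf{C_u}\mathbf v=\mathbf 0$ and $\ell\equiv0$. Evaluating the bracket at a zero of $\ell$ gives $\mathbf v^T\mathbf A\mathbf v\ge0$. ∎

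*Proof of Theorem 1(a):* Let $\mathbf B=[-\hat{\mathbf h}\ \ \mathbf I]$ and $\mathbf e=[1,0,\dots,0]^T$. Since $\mathbf{Bz}=\mathbf h-\hat{\mathbf h}$, comparing coefficients in (8) gives

$$\mathbf R+\lambda\mathbf C=\mathbf B^T\mathbf A\mathbf B+\hat b\,\mathbf e\mathbf e^T. \tag{11}$$

Multiply by any feasible $\mathbf M$ and take traces. Using $F(\hat{\mathbf h})=1-\lambda+\log\hat b$, we obtain

$$\boxed{\,J(\mathbf M)-F(\hat{\mathbf h})=\operatorname{trace}(\mathbf A\,\mathbf{BMB}^T)+\phi(\hat b\,M_{1,1}).\,} \tag{12}$$

Both terms on the right are nonnegative, and $J(\mathbf M(\hat{\mathbf h}))=F(\hat{\mathbf h})$. The optimal values therefore agree, and $\mathbf M(\mathbf h)$ solves (3) exactly when $\mathbf h$ solves (2). ∎

*Proof of Theorem 1(b):* The polynomial $\mu\mapsto\det(\mathbf{R_x}+\mu\mathbf{C_u})$ does not depend on $\mathbf y$ and is nonzero at $0$, so it has finitely many roots. If $\mathbf A$ is singular, then $\mathbf r=\mathbf A\hat{\mathbf h}$ lies in one of finitely many fixed proper subspaces, namely the ranges of $\mathbf{R_x}+\mu\mathbf{C_u}$ at the real roots. This event has probability zero, because $\mathbf r$ is Gaussian with covariance $b(\mathbf h_0)\mathbf{R_x}/N\succ\mathbf 0$. We may therefore assume $\mathbf A\succ\mathbf 0$, and (5) follows.

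*Uniqueness.* If $\mathbf M$ solves (3), then (12) forces $\mathbf{BMB}^T=\mathbf 0$, and hence $\mathbf{BM}=\mathbf 0$. The null space of $\mathbf B$ is spanned by $[1,\hat{\mathbf h}^T]^T$, so the trace constraint gives $\mathbf M=\mathbf M(\hat{\mathbf h})$. By (a), the solution of (2) is unique too.

*The scalar problem.* On the interval where $\mathbf{R_x}+\mu\mathbf{C_u}\succ\mathbf 0$, completing the square gives $s(\mu)=\min_{\mathbf h}[a(\mathbf h)+\mu b(\mathbf h)]$. This minimum of affine functions of $\mu$ is concave, so $\mathcal I$ is an interval and $D$ is concave. By (8), $s(\lambda)=\hat b$, so $\lambda\in\mathcal I$. For any other $\mu\in\mathcal I$, we have $0<s(\mu)\le\hat a+\mu\hat b=\hat b(1+\mu-\lambda)$, and therefore

$$D(\mu)-D(\lambda)\le-\phi(1+\mu-\lambda)<0 .$$

*The bounds.* The upper bound is the inequality $\hat a/\hat b\ge\lambda_{\rm TLS}$. For the lower bound, $\mathbf B$ and $\mathbf e^T$ have no common nonzero null vector, so (11) is positive definite. Then $\mathbf R+(\lambda-\varepsilon)\mathbf C\succeq\mathbf 0$ for some $\varepsilon>0$, which gives $\lambda_{\rm TLS}\ge\varepsilon-\lambda>-\lambda$. ∎

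### C. Further Comments

The proof is now complete. We record three by-products, the last two of which recover the algorithm and the consistency statement of [1].

*Remark 4:* Part (a) holds for $\mathbf X$ of any rank. Its proof used $\mathbf{R_x}\succ\mathbf 0$ only to obtain a minimizer. In general, $F$ is invariant under translations in the null space of $\mathbf{R_x}+\mathbf{C_u}$, and $F\ge\log(a+b)$ tends to infinity on the orthogonal complement, so a minimizer still exists.

*Remark 5:* For $\mu\in\mathcal I$, let $\mathbf h_\mu=(\mathbf{R_x}+\mu\mathbf{C_u})^{-1}\mathbf r$. Differentiating (4) gives $s'(\mu)=b(\mathbf h_\mu)$. Thus $D'(\mu)$ has the sign of

$$s'(\mu)-s(\mu)=(1-\mu)\,b(\mathbf h_\mu)-a(\mathbf h_\mu).$$

This is the bisection test of [1, Algorithm 1], written without eigenvalues.

*Remark 6:* Let $N\to\infty$ with $\mathbf h_0$, $\sigma^2$ and $\mathbf{C_u}$ fixed, and suppose that $\mathbf{R_x}\succeq\rho\mathbf I$ for a fixed $\rho>0$. Then $\hat{\mathbf h}\to\mathbf h_0$ and $\lambda\to0$, where all limits in this remark are in probability.

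To see this, put $b_0=b(\mathbf h_0)$, and let $a_{\rm LS}$ and $b_{\rm LS}$ be the values of $a$ and $b$ at $\mathbf h_{\rm LS}=\mathbf{R_x}^{-1}\mathbf r$. We have $E\|\mathbf h_{\rm LS}-\mathbf h_0\|^2\le mb_0/(\rho N)$ and $Na_{\rm LS}/b_0\sim\chi^2_{N-m}$. Hence $\mathbf h_{\rm LS}\to\mathbf h_0$, and both $a_{\rm LS}$ and $b_{\rm LS}$ tend to $b_0$. Moreover, $\hat a=a_{\rm LS}+\delta$ with $\delta=(\hat{\mathbf h}-\mathbf h_{\rm LS})^T\mathbf{R_x}(\hat{\mathbf h}-\mathbf h_{\rm LS})$. Subtracting $1+\log a_{\rm LS}$ from both sides of $F(\hat{\mathbf h})\le F(\mathbf h_{\rm LS})$ yields

$$\delta/\hat b+\phi(a_{\rm LS}/\hat b)\le\phi(a_{\rm LS}/b_{\rm LS})\to0 .$$

Both terms on the left are nonnegative, so $\hat b\to b_0$ and $\delta\to0$. The two claims follow from $\rho\|\hat{\mathbf h}-\mathbf h_{\rm LS}\|^2\le\delta$ and (7).

## III. A WORKED EXAMPLE

Take $m=1$, $N=2$, $\mathbf X=[1,1]^T$ and $\sigma^2=C_u=1$, with observations such that $r_y=3$ and $0\le r\le\sqrt3$. On rank-one matrices, (12) becomes the directly verifiable identity

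$$F(h)-F(1)=\frac{r\,(h-1)^2}{1+h^2}+\phi\!\left(\frac{2}{1+h^2}\right).$$

Here $\hat h=1$, $A=r$, $\lambda=r-1$ and $\lambda_{\rm TLS}=2-\sqrt{1+r^2}$. For $r>0$ the solution is unique, and $\lambda$ takes both signs as $r$ varies.

For $r=0$, both $h=1$ and $h=-1$ are optimal, and $\lambda=-\lambda_{\rm TLS}$. The relaxation is still tight, but it also has the rank-two solution $[\mathbf M(1)+\mathbf M(-1)]/2=\mathbf I/2$. The qualification "with probability one" therefore cannot be removed from Theorem 1(b).

## IV. CONCLUSIONS

For the single-output model, tightness of the BLS relaxation follows from $\log x\le x-1$ and the sign of a polynomial in one variable. The same argument covers every data vector, including those with several ML estimates, and allows a singular input noise covariance. When the input matrix has full column rank, it also gives, with probability one, uniqueness, the regularized LS formula, the concave scalar problem and the comparison with TLS. The multiple-output problem of [5] is not addressed here.
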